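\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\title{Homogeneous states of a Cahn--Hilliard system that no heat flux at the ends of a rod can stabilize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines a limit to the stabilization of the nonlinear conserved phase field system by the boundary heat flux. On an interval, for any positive coupling constants and every small interface coefficient $\nu$, we construct homogeneous states with the following property. Suitable arbitrarily small perturbations of the same mass leave a fixed neighborhood of the state, whatever flux is applied on the whole boundary. As $\nu\to0$ outside a discrete set, the number of these states is of exact order $1/\nu$, and near each state of our construction the best possible radius of stabilization vanishes quadratically. Such states also exist, in every dimension, for sufficiently slender cylinders controlled at both bases.
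\end{abstract}

\section{Introduction}

Let $\Omega$ be the interval $(0,\pi)$, or a cylinder $(0,\pi)\times\Omega'\subset\mathbb R^d$ with smooth, bounded, connected cross-section. We call $x$ the axial variable and let $\Gamma_1$ consist of one or both of the ends $\{x=0\}$, $\{x=\pi\}$. On the interval, $\Gamma_1$ may therefore be all of $\Gamma=\partial\Omega$. We study the conserved phase field system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
(\theta+l_0\varphi)_t=\Delta\theta,\qquad \varphi_t=\Delta\mu &\text{in }(0,\infty)\times\Omega,\\[3pt]
\mu=-\nu\Delta\varphi+\varphi^3-\varphi-\gamma_0\theta &\text{in }(0,\infty)\times\Omega,\\[3pt]
\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0,\qquad \partial_{\mathbf n}\theta=u\,\mathbf 1_{\Gamma_1}&\text{on }(0,\infty)\times\Gamma,\\[3pt]
(\varphi,\theta)(0)=(\varphi_o,\theta_o)&\text{in }\Omega.
\end{array}\right.
\end{equation}
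Here $\varphi$ is the concentration of a binary mixture, $\mu$ its chemical potential, $\theta$ its temperature, and the heat flux $u$ is the control. The constants $\nu,l_0,\gamma_0$ are positive, and $l:=\gamma_0l_0$. Every constant pair $(m,\theta_\infty)$ is stationary, and we may take $\theta_\infty=0$. No flux changes the mean of $\varphi$, so only data with mean $m$ can be led to $(m,0)$.

We say that such a datum is \emph{$\delta$-stabilizable} if some flux produces a global solution that satisfies $|\varphi-m|\le\delta$ at all times and tends exponentially to $(m,0)$ in $H^1(\Omega)\times L^2(\Omega)$. Let $\rho_\delta(m)$ be the supremum of the radii of the balls of this space, centered at $(m,0)$, in which all data with mean $m$ are $\delta$-stabilizable. We call $m$ \emph{stabilizable} if $\rho_\delta(m)>0$ for every $\delta>0$.

We call $m$ \emph{obstructed} if there are $\delta,s,C>0$ and an integer $r\ge1$ such that, for all small $\varepsilon>0$, no flux gives a solution with
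\begin{equation}\label{obs}
(\varphi_o,\theta_o)=\bigl(m+\varepsilon m\cos rx,\,0\bigr)
\quad\text{and}\quad
|\varphi-m|\le\delta\ \text{ for }\ 0\le t\le \frac1s\log\frac1\varepsilon+C.
\end{equation}
Nothing is assumed on the size of $u$ or of $\theta$. Hence no feedback, be it nonlinear, time dependent or infinite-dimensional, makes an obstructed state Lyapunov stable.

Barbu, Colli, Gilardi and Marinoschi \cite{BCGM} stabilized the system with interior controls in both equations; see also \cite{AFR}. The boundary problem was introduced by Colli, Gilardi and Munteanu \cite{CGM}. They give an explicit feedback for a linearized system, assuming that the null eigenvalue is double and that the unstable eigenvalues are simple. They present the latter hypothesis as a simplification, and suggest a Riccati design as a way to gain robustness. Our aim is to find out how far their result can be extended when every control is allowed and the nonlinear terms are free to help.

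The answer is given in Theorems \ref{main} and \ref{radius} below. On the interval, for small $\nu$ outside a set that can accumulate only at $0$,
\[
\frac{c(l)}\nu\ \le\ \#\{m\text{ obstructed}\}\ \le\ \#\{m\text{ not stabilizable}\}\ \le\ \frac2\nu .
\]
For these $\nu$ and small $\delta$, near each obstructed value $m_*$ that we construct, $\rho_\delta(m)$ is comparable to $(m-m_*)^2$. Moreover, on the interval and on every sufficiently slender cylinder, obstructed states exist for \emph{all} $l_0,\gamma_0$ and \emph{all} small $\nu$. A small change of the coefficients does not remove them.

Uncontrollable modes of related \emph{linear} problems are known. They occur at the critical parameters of the Kuramoto--Sivashinsky equation \cite{Cerpa}, and Priyasad \cite{Pri} finds a stable one for the Cahn--Hilliard equation with dynamic boundary conditions on a disk. Krstic and Munteanu \cite{KM} dispense with spectral hypotheses for a linearized two-phase flow by acting also on the phase field. An uncontrollable unstable mode does not by itself prevent the stabilization of a nonlinear system \cite{Kaw}. In fact, under the assumptions of Theorem \ref{radius}, the data in \eqref{obs} with small $\varepsilon<0$ \emph{can} be stabilized.

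What decides the matter is the sign of a quadratic form. Quadratic obstructions to small-time controllability of parabolic equations were developed by Marbach \cite{Mar} and by Beauchard and Marbach \cite{BM}. We borrow the idea of studying the form frequency by frequency from Coron, Koenig and Nguyen \cite{CKN} and from Nguyen and Tran \cite{NT}. The latter work, the closest to ours in method, excludes local null controllability of a scalar-input Burgers system in any finite time; see \cite{KdV} for the KdV equation with unrestricted controls. Our positive statements use the classical spectral splitting (see \cite{BT}) and a power series expansion in the manner of Coron and Cr\'epeau \cite{CC}. The main new step is Proposition \ref{pos}. It shows that, for a positive proportion of all resonances, the form is positive at every frequency and for every flux on the two ends.

\section{Construction of non-stabilizable states}

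We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(\Omega)$, with the measure on $\Omega'$ normalized to have mass one. The Neumann eigenfunctions of $-\Delta$ are $e=\cos(jx)\phi(x')$, with eigenvalue $k=j^2+\tau$. Here $\phi$ runs through an orthonormal Neumann eigenbasis of $\Omega'$ and $\tau$ is its eigenvalue. The least positive $\tau$ is denoted by $\tau_1$. On the interval only $\phi=1$, $\tau=0$ occurs. We set $f_e=\langle f,e\rangle$, and write $f_j$ when $\phi=1$. A hat denotes the Laplace transform in time.

Put
\[
y=\varphi-m,\qquad v=\gamma_0\theta,\qquad a=1-3m^2,\qquad g=3my^2+y^3 .
\]
Testing \eqref{sys} by $e$ gives
\begin{equation}\label{modes}
\dot v_e+l\dot y_e+kv_e=u_e:=\gamma_0\int_{\Gamma_1}ue,\qquad
\dot y_e=-k\bigl((\nu k-a)y_e+g_e-v_e\bigr).
\end{equation}
By a solution on $[0,T]$, with data in $L^2(\Omega)^2$ and flux $u\in L^1(0,T;L^2(\Gamma_1))$, we mean any pair with $\theta\in L^2$ and $\varphi\in L^3$ on $(0,T)\times\Omega$ whose coefficients are absolutely continuous and satisfy \eqref{modes} and the initial conditions. This includes the usual weak solutions. Notice that, for a given $\phi$, \emph{the forcing $u_e$ depends on $j$ only through its parity}.

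\subsection{Resonances of the linearized system}

Eliminating $v_e$ from \eqref{modes} leads to the symbol
\[
P(p,k)=(p+k)\Bigl(\frac pk+\nu k-a\Bigr)+lp=\frac{p^2}k+p(1+l-a+\nu k)+k(\nu k-a).
\]
Let $J=\{0\}\cup\{j\ge1:\nu j^2\le a\}$. Since $a\le1$, for $j\in J\setminus\{0\}$ the polynomial $P(\cdot,j^2)$ has exactly one root $\sigma_j\ge0$. Set $q_j=v_j+(1+l+\sigma_j/j^2)y_j$, and also $\sigma_0=0$, $q_0=v_0$. Then \eqref{modes} yields
\begin{equation}\label{qj}
\dot q_j=\sigma_jq_j+u_j-(j^2+\sigma_j)g_j,\qquad j\in J.
\end{equation}
On the interval, the two hypotheses of \cite{CGM} say that the $\sigma_j$ are distinct. Let us see when they fail.

Given $0\le r<n$ with $A:=\nu n^2\le1$, put $\varrho=r^2/n^2$ and define $\alpha>0$, $\beta$, $\kappa$ and $a_{r,n}$ by
\begin{equation}\label{par}
A=\alpha+\frac{l\alpha}{(1+\alpha)(1+\alpha\varrho)},\quad
\beta=\frac{\alpha^2}A,\quad \kappa=1+\alpha-\beta,\quad a_{r,n}=\nu(n^2+\kappa r^2).
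\end{equation}
The first equation forces $\alpha<A$, and its right-hand side has derivative at least $1$ on $[0,1]$. So $\alpha$ exists and is unique, and
\begin{equation}\label{ab}
\frac A{1+l}\le\alpha\le\frac{4A}{1+l},\qquad 0<\beta<\alpha<1.
\end{equation}

\begin{lemma}\label{res}
Two indices $r<n$ belong to $J$ and satisfy $\sigma_r=\sigma_n$ if and only if $\nu n^2\le1$ and $a=a_{r,n}$. The common value is then $s=\alpha r^2$, and for $r\ge1$ we have $P(\alpha z,\xi^2)=A\,Z(\xi)$, where
\begin{equation}\label{Z}
Z(\xi)=\frac{\beta z^2}{\xi^2}+z\Bigl(b+\frac{\alpha\xi^2}{n^2}\Bigr)+\frac{\xi^4}{n^2}-(1+\kappa\varrho)\xi^2,
\qquad b=1-\beta(1+\varrho).
\end{equation}
For fixed $l$, the set $\mathcal E$ of those $\nu$ for which two different pairs give the same $a_{r,n}$ has no positive accumulation point.
\end{lemma}

\begin{proof}
The case $r=0$ is immediate. If $r\ge1$, a common root $s$ cannot be zero. A number $s>0$ is a common root exactly when
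\[
kP(s,k)=\nu(k-r^2)(k-n^2)(k+k_3)
\]
for some $k_3$. These cubics in $k$ coincide if and only if they agree at $k=0$ and $k=-s$ and have the same coefficient of $k^2$. With $s=\alpha r^2$ and $k_3=\beta r^2$, these three conditions are \eqref{par} with $a=a_{r,n}$. The coefficient of $k$ then gives $\alpha(1+l-a)=Ab$, whence \eqref{Z}.

Finally, $a_{r,n}$ is analytic in $\nu\in[0,n^{-2}]$, and
\[
a_{r,n}=\nu(r^2+n^2)+l(1+l)^{-2}\nu^2r^2n^2+O(\nu^3).
\]
This expansion determines the pair, so two of these functions agree at only finitely many points. Only finitely many pairs occur when $\nu$ is bounded away from zero.
\end{proof}

Suppose that $a=a_{r,n}$ with $r,n$ even and positive. Then $u_r=u_n$, and $q:=q_r-q_n$ obeys an equation without the control:
\begin{equation}\label{q}
\dot q=sq+\langle g,W\rangle,\qquad W=(n^2+s)\cos nx-(r^2+s)\cos rx .
\end{equation}
The flux can still act on $q$ through $\int e^{-st}\langle y^2,W\rangle\,dt$, and $W$ changes sign. By Plancherel's theorem, this integral is governed by the line $\Re p=s/2$, that is, $\Re z=r^2/2$.

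Let $Z_0$ denote $Z$ for $z=r^2/2$, and let $\epsilon_0$ be a small absolute constant. We call a pair of even integers $(r,n)$ \emph{admissible} if
\begin{align*}
\mathbf{(A_1):}&\qquad a_{r,n}<1,\qquad \alpha\le\epsilon_0,\qquad r\ge1/\epsilon_0,\qquad r^2/n\le\epsilon_0(1+\sqrt\beta\,r);\\
\mathbf{(A_2):}&\qquad |Z_0(j)|\ge j/20\quad\text{for all integers }j\ge1,\ j\ne n.
\end{align*}
The first condition implies $r/n\le\epsilon_0$ and $b\ge1/2$. The second keeps the growth rates of the modes away from $s/2$. We set
\[
a_0=\min\{1,\ \epsilon_0(1+l)/4\}.
\]

\begin{lemma}\label{count}
Let $\epsilon_0$ be small enough.

\noindent{\rm(i)} There is $n_0=n_0(\epsilon_0)$ such that each even $n\ge n_0$ with $\nu(n+1)^2\le a_0$ belongs to an admissible pair $(r,n)$ with $\nu n^2<a_{r,n}<\nu(n+1)^2$.

\noindent{\rm(ii)} There are $c,\nu_0>0$, depending on $l$ and $\epsilon_0$, such that at least $c/\nu$ pairs are admissible if $\nu<\nu_0$.
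\end{lemma}

\begin{proof}
Fix $n$ with $A\le a_0$, so that $\alpha\le\epsilon_0$ by \eqref{ab}, and let $r\in(0,\epsilon_0n]$ vary continuously. With $\xi^2=r^2t$ we have
\[
\xi^2Z_0(\xi)/r^4=\beta/4+bt/2-(1+\kappa\varrho-\alpha\varrho/2)t^2+\varrho t^3 .
\]
At $(\alpha,\beta,\varrho)=0$ this has the simple roots $1/2$ and $0$, which continue smoothly. The second one is negative for $\beta>0$. The three roots in $\xi^2$ add up to $n^2+(\kappa-\alpha/2)r^2$. Thus the positive zeros of $Z_0$ are
\[
\xi_1=rF_1(\alpha,\beta,\varrho),\qquad \xi_2=n+\frac{r^2}nF_2(\alpha,\beta,\varrho),
\]
with $F_1,F_2$ smooth near the origin, $F_1(0)=1/\sqrt2$ and $F_2(0)=1/4$. Differentiating \eqref{par} gives $|\partial_\varrho\alpha|\le2\alpha^2$ and $|\partial_\varrho\beta|\le4\alpha^2$. Hence $r\partial_r(\alpha,\beta,\varrho)=O(\varrho)$ and, with absolute constants,
\begin{equation}\label{der}
\partial_r\xi_1=\frac1{\sqrt2}+O(\epsilon_0),\qquad \partial_r\xi_2=\frac r{2n}\bigl(1+O(\epsilon_0)\bigr).
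\end{equation}
Moreover,
\[
|Z_0(j)|\ge n^{-2}|j^2-\xi_1^2|\,|j^2-\xi_2^2|\ge\frac jn|j-\xi_1|\,|j-\xi_2|\ge\frac j3\min_{i=1,2}|j-\xi_i| .
\]
So $\mathbf{(A_2)}$ holds if $\operatorname{dist}(\xi_1,\Z)\ge1/6$ and $\operatorname{dist}(\xi_2,\Z\setminus\{n\})\ge1/6$. Since $\operatorname{dist}(\sqrt2,\Z)>1/3$, \eqref{der} shows that the first requirement is met by at least one of any two consecutive even values of $r$.

For (i), fix an even $r_0\ge1/\epsilon_0$ and take $n_0\ge(r_0+2)^2/\epsilon_0$. Both $r=r_0$ and $r=r_0+2$ satisfy $\mathbf{(A_1)}$, the bounds on $a_{r,n}$, and $0<\xi_2-n<\epsilon_0$. One of them is admissible.

For (ii), put $h=\epsilon_0\sqrt{a_0/8}/(1+l)$ and consider the even $n,r$ with $a_0/8\le\nu n^2\le a_0/2$ and $hn/2\le r\le hn$. By \eqref{ab}, $h\le\epsilon_0\sqrt\beta$, so $\mathbf{(A_1)}$ holds for small $\nu$. When $r$ increases by $2$, $\xi_2$ increases by an amount in $[h/3,2h]$. Hence every run of $\lceil7/h\rceil$ consecutive even values of $r$ contains two consecutive ones for which $\operatorname{dist}(\xi_2,\Z)\ge1/6$, and one of these is admissible. This gives at least $c\nu^{-1/2}$ values of $r$ for each of at least $c\nu^{-1/2}$ values of $n$.
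\end{proof}

\subsection{Positivity of the quadratic term}

Let $z=r^2/2+\ii\omega$ and $R=|z|$. Let $\cJ$ be the set of all even, or of all odd, integers, and let $\tau\in\{0\}\cup[n^2/\epsilon_0,\infty)$. Put $G=1/Z$, so that $G(0)=0$, and
\[
G_j=G\bigl(\sqrt{j^2+\tau}\bigr),\qquad S_h=\sum_{j\in\cJ}G_j\overline{G_{j+h}},\qquad Q=(n^2+s)S_n-(r^2+s)S_r .
\]
For even $h$, the substitution $j\mapsto-j-h$ shows that $S_h$ is real. Also, $|S_h|\le S_0$.

\begin{proposition}\label{pos}
Let $\epsilon_0$ be below an absolute threshold, let $(r,n)$ be admissible and $a=a_{r,n}$. Then there is $c>0$, independent of $\omega,\cJ,\tau$, such that
\begin{equation}\label{coer}
Q\ge cS_0
\end{equation}
and, for $\Re p=s/2$ and $k=j^2+\tau>0$,
\begin{equation}\label{Pbound}
|P(p,k)|\ge c\bigl(|p|^2/k+|p|k+k^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We may suppose $\omega\ge0$. For real $\xi>0$,
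\begin{equation}\label{reim}
\Re Z(\xi)=Z_0(\xi)-\beta\omega^2/\xi^2,\qquad \Im Z(\xi)\ge\omega/2 .
\end{equation}
Together with $\mathbf{(A_2)}$ and $P(s/2,n^2)\ne0$, this shows that $Z$ does not vanish at positive integers.

Next, write $U=\beta R/\xi^2$, $V=\xi^4/(n^2R)$, $B=b+\alpha\xi^2/n^2$ and $N(\xi)=R(B+U+V)$. The first three terms of \eqref{Z} add up to $z(B+Uz/R+V\bar z/R)$. Since $\Re z>0$, the last bracket has modulus at least $\max\{B,|U-V|\}$. We also have $\sqrt{UV}=\sqrt\beta\,\xi/n\le B$ and $U+V\le|U-V|+2\sqrt{UV}$. So the sum of these three terms has modulus at least $N/4$. The last term of \eqref{Z} has modulus at most $N/20$ if $R+\xi^2\ge n^2/\epsilon_0$, because $2N\ge R+\xi^4/n^2$. Therefore
\begin{equation}\label{high}
N/5\le|Z(\xi)|\le2N,\qquad |\xi Z'(\xi)|\le5N\qquad\text{if }R+\xi^2\ge n^2/\epsilon_0 .
\end{equation}
This proves \eqref{Pbound}, as the remaining $(p,k)$ form a compact set on which $P\neq0$.

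For \eqref{coer} it suffices, again by compactness, to prove that $Q>0$ always, and that $Q\ge n^2S_0/2$ when $R+\tau\ge n^2/\epsilon_0$. Suppose that this fails along a sequence with $\epsilon_0\to0$, all other parameters being allowed to vary. Then $\alpha,\beta,\varrho\to0$ and $r\to\infty$. We may assume that $(R+\tau)/n^2\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then eventually $\tau=0$ and $Q\le0$. Below, constants are uniform along the sequence, $\sim$ means that the complex ratio tends to $1$, and we pass freely to subsequences.

\medskip\noindent\emph{Case 1: $\lambda=\infty$.}
Fix $M\ge2$. By \eqref{high}, $|Z'/Z|\le25/\xi$. Hence $|G_{j+n}-G_j|\le C|G_j|/M$ whenever $j^2+\tau\ge M^2n^2$. If $\tau\ne0$, this eventually covers all $j$. If $\tau=0$, then $N(\xi)\sim R+\beta R^2/\xi^2$ uniformly for $1\le\xi\le M^2n$. The last function is decreasing, so the indices $|j|\le(M+1)n$ carry at most a fraction $C/M$ of $S_0$. As $M$ is arbitrary,
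\[
2(S_0-S_n)=\sum_{j\in\cJ}|G_{j+n}-G_j|^2=o(S_0).
\]
Thus $Q\sim n^2S_0$, a contradiction.

\medskip\noindent\emph{Case 2: $0<\lambda<\infty$.}
Let $D(t)=t^4-t^2$. Then $n^2G(nt)\to(D(t)+\ii\lambda)^{-1}$ locally uniformly for $t\ne0$. By \eqref{reim} and \eqref{high}, $n^2|G(nt)|\le C/(1+t^4)$. Hence $S_0=O(n^{-3})$ and
\[
2n^3S_n\to I:=\Re\int_{\mathbb R}\frac{dt}{(D(t)+\ii\lambda)(D(t+1)-\ii\lambda)} .
\]
For real $X,Y$ with $X+Y\ne0$,
\[
\Re\frac1{(X+\ii\lambda)(Y-\ii\lambda)}=\frac1{X+Y}\Bigl(\frac X{X^2+\lambda^2}+\frac Y{Y^2+\lambda^2}\Bigr).
\]
Here $D(t)+D(t+1)=2t(t+1)(t^2+t+1)$, and $t\mapsto-1-t$ exchanges the two terms. Taking the even part in the last step, we find
\[
I=\int_{\mathbb R}\frac{t^2-t}{t^2+t+1}\,\frac{dt}{D(t)^2+\lambda^2}
=\int_{\mathbb R}\frac{t^4+2t^2}{t^4+t^2+1}\,\frac{dt}{D(t)^2+\lambda^2}>0 .
\]
So $nQ\to I/2>0$, a contradiction.

\medskip\noindent\emph{Case 3: $\lambda=0$.}
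Now $r^2/2\le R=o(n^2)$. We first locate the poles of $G$. With $\xi^2=zt$,
\[
\xi^2Z/z^2=\beta+bt-(1+\kappa\varrho-\alpha z/n^2)t^2+(z/n^2)t^3\longrightarrow t-t^2 .
\]
Thus one root tends to $1$, and another tends to $0$ and so is $\sim-\beta$. The three roots in $\xi^2$ add up to $n^2+\kappa r^2-\alpha z$, and $r^2-z=\bar z$. The poles of $G$ are therefore $\pm\zeta_1,\pm\zeta_2,\pm\zeta_3$, where
\[
\zeta_1\sim\sqrt z,\qquad \zeta_2^2=n^2+\bar z+o(R),\qquad w:=\bar\zeta_2-n\sim\frac z{2n},\qquad \zeta_3^2\sim-\beta z,
\]
and
\begin{equation}\label{pf}
G(\xi)=\frac{n^2\xi^2}{\prod_i(\xi^2-\zeta_i^2)}=\sum_{i=1}^3\frac{c_i}{\xi^2-\zeta_i^2},\qquad c_1\sim-1,\quad c_2\sim1,\quad c_3\sim\frac{\zeta_3^2}z .
\end{equation}
Since $\Re z>0$, we have $|\zeta_3^2-w^2|\ge\frac12(|\zeta_3|^2+|w|^2)$ and $|\Im\zeta_3|\ge\frac12|\zeta_3|$. Put $L=1+|\zeta_3|+|w|$ and note that $L=o(\sqrt R)$. We will prove that
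\begin{equation}\label{goal}
n^2S_n\ge c/L,\qquad r^2|S_r|\le C/\sqrt R .
\end{equation}
This gives $Q>0$, the last contradiction.

All the poles lie at distance at least $1/100$ from $\Z\setminus\{0,\pm n\}$. For $\pm\zeta_3$ this follows from the bound on $\Im\zeta_3$. If $j\ne n$ is an integer with $|j-\zeta_i|\le1$, where $i=1$ or $2$, then $j^2\ge R/2$. So $\mathbf{(A_2)}$, \eqref{reim} and \eqref{pf} give
\[
j/20\le|Z_0(j)|\le2|Z(j)|\sim4j\,|j-\zeta_i| .
\]
We also record from \eqref{pf} that
\begin{equation}\label{few}
|G(n)|+|G(n\pm r)|\le C/R,\qquad |G(hn)|\le C/(h^4n^2)\quad\text{for }|h|\ge2 .
\end{equation}
For the first bound, note that $(n\pm r)^2-\zeta_2^2=\pm2nr+z+o(R)$ and $|z\pm2nr|\ge R$.

\smallskip\emph{The sum $S_n$.}
Let $\cJ^*=\cJ\setminus n\Z$. By \eqref{few} and $G(0)=0$, restricting $S_n$ to $\cJ^*$ changes $n^2S_n$ by $O(1/R)$. Consider
\[
K(\xi)=\sum_{j\in\cJ^*}\frac\xi{\xi^2-j^2}.
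\]
It equals $\frac\pi2\cot\frac{\pi\xi}2-\frac\pi n\cot\frac{\pi\xi}n$ for the even class and $-\frac\pi2\tan\frac{\pi\xi}2$ for the odd one. It is odd and $n$-periodic, and has residue $1$ at each point of $\cJ^*$. At distance at least $1/100$ from $\cJ^*$, and so at the $\zeta_i$ and at $w$, it satisfies $|K(\xi)|\le C\min\{1,|\xi|\}$.

Let $\widetilde G(\xi)=\overline{G(\bar\xi)}$ and $H(t)=\widetilde G(n+t)+\widetilde G(n-t)$. The residues of $K(\xi)G(\xi)\widetilde G(\xi+n)$ add up to zero. Its poles are simple, because $w^2\ne\zeta_1^2,\zeta_3^2$. The contributions of $\pm\zeta_i$ and of $\pm\bar\zeta_i-n$ are conjugate. Hence
\begin{equation}\label{resid}
n^2S_n=-\Re\,(T_1+T_2+T_3)+O(1/R),\qquad T_i=\frac{c_iK(\zeta_i)}{\zeta_i}\,n^2H(\zeta_i).
\end{equation}
For $t=O(\sqrt R)$, \eqref{pf} gives $\widetilde G(n+t)=\bar c_2/\bigl(2\bar\zeta_2(t-w)\bigr)+O(n^{-2})$, so that
\[
n^2H(t)=\frac{(1+o(1))\,z}{2(t^2-w^2)}+O(1).
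\]
As $\zeta_3^2-w^2=o(R)$, it follows that
\[
T_1=O(R^{-1/2}),\qquad T_3=(1+o(1))\frac{\zeta_3K(\zeta_3)}{2(\zeta_3^2-w^2)} .
\]
Next, $\overline{K(\zeta_2)}=K(w)$ and $\overline{H(\zeta_2)}=G(w)+O(n^{-2})$. By \eqref{pf}, $G(w)\sim w^2/\bigl(z(w^2-\zeta_3^2)\bigr)$. Therefore
\[
\overline{T_2}=(1+o(1))\frac{wK(w)}{2(w^2-\zeta_3^2)}+O(1/n).
\]
The fractions in $T_3$ and $\overline{T_2}$ are both $O(1/L)$, by the bound on $K$. So \eqref{resid} becomes $n^2S_n=\frac12\Re\Sigma+o(1/L)$, where
\begin{equation}\label{Sigma}
\Sigma=-\frac{\zeta_3K(\zeta_3)-wK(w)}{\zeta_3^2-w^2}=\sum_{j\in\cJ^*}\frac{j^2}{(j^2-\zeta_3^2)(j^2-w^2)} .
\end{equation}

We claim that
\begin{equation}\label{Sigma2}
\Sigma=\sum_{j\in\cJ^*}\frac{j^2}{(j^2+\beta z)(j^2+w_0^2)}+o(1/L),
\end{equation}
with $w_0=|w|$ if $|w|\ge cL$ along the sequence, and $w_0=0$ if $w=o(L)$. In both situations the terms of this series are $O(1/(j^2+L^2))$. Uniform relative errors $o(1)$ in them thus add up to $o(1/L)$. In particular, $-\zeta_3^2$ and $\beta z$ are interchangeable.

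If $|w|\ge cL$, then $\mathbf{(A_1)}$ gives $r^2/n=o(L)=o(R/n)$, that is, $\Re z=o(R)$. Hence $w^2\sim-|w|^2$, and \eqref{Sigma2} follows termwise. If $w=o(L)$ and $L$ is bounded, then $w\to0$ and it again follows termwise. If $w=o(L)$ and $L\to\infty$, then $w=o(\zeta_3)$, and the first expression in \eqref{Sigma} gives
\[
\Sigma=-K(\zeta_3)/\zeta_3+o(1/L)=\sum_{j\in\cJ^*}(j^2-\zeta_3^2)^{-1}+o(1/L).
\]
This proves the claim. Every term in \eqref{Sigma2} has positive real part, which is at least $c/j^2$ for $|j|\ge L$. The first inequality in \eqref{goal} follows.

\smallskip\emph{The sum $S_r$.}
Let $\cJ'$ be the set of $j\in\cJ$ with $j,\,j+r\notin\{0,\pm n\}$. By \eqref{few}, the at most six other terms of $S_r$ are $O(R^{-2})$. By \eqref{pf}, $G$ is the sum of six simple fractions whose residues are $O(R^{-1/2})$. Since $r/R\le\sqrt{2/R}$, it suffices to prove, for any two poles $\zeta,\zeta'$ of $G$, that
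\begin{equation}\label{pair}
\Bigl|\sum_{j\in\cJ'}\frac1{(j-\zeta)(j+r-\bar\zeta')}\Bigr|\le\frac Cr .
\end{equation}
The symmetric sum $\sum_{j\in\cJ'}(j-\xi)^{-1}$ is a cotangent or a tangent with at most six poles removed. It is bounded at distance at least $1/100$ from $\cJ'$. By partial fractions, the left-hand side of \eqref{pair} is at most $C/|\zeta-\bar\zeta'+r|$. This denominator is at least $cr$ in each of the following cases:
\begin{itemize}
\item $\zeta'=\zeta$, since its real part is $r$;
\item $\zeta'\ne\zeta$ and one of them is $\pm\zeta_2$, since it then exceeds $n/2$;
\item one pole is $\pm\zeta_1$ and the other is $\pm\zeta_3$, since $|r^2-z|=R$ implies $|r\pm\sqrt z|\ge\sqrt R/3$;
\item $\zeta=-\zeta'=\pm\zeta_1$, since $2\Re\zeta_1\sim2\Re\sqrt z\ge\sqrt2\,r$;
\item $\zeta=-\zeta'=\pm\zeta_3$ and $|\zeta_3|\le r/4$.
\end{itemize}
In the only remaining case $|\Im\zeta|=|\Im\zeta'|\ge r/8$, and \eqref{pair} follows from the Cauchy--Schwarz inequality. This completes the proof of \eqref{goal}.
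\end{proof}

From now on $\epsilon_0$ is fixed so that Lemma \ref{count} and Proposition \ref{pos} hold. Constants may depend on the pair, on the coefficients and on $\Omega$.

\subsection{The obstruction for the nonlinear system}

\begin{proposition}\label{drift}
Let $(r,n)$ be admissible and $m=\sqrt{(1-a_{r,n})/3}$. If $\Omega$ is a cylinder, assume $\tau_1\ge n^2/\epsilon_0$. There are $\delta_*,C>0$ such that every solution on $[0,T]$, with $T\ge1$ and $|\varphi-m|\le\delta_*$, satisfies
\begin{equation}\label{key}
q(0)\le C\bigl(\|\varphi_o-m\|^2+\|\theta_o\|^2+e^{-sT}\bigr).
\end{equation}
The constants do not depend on $T$ or on the flux, and $\varphi_o$ need not have mean $m$.
\end{proposition}

\begin{proof}
Let $|y|\le\delta\le1$. Put $d_o=\|y(0)\|+\|v(0)\|$ and $\|f\|_s^2=\int_0^\infty e^{-st}\|f(t)\|^2dt$. Let $\chi$ be a translate of a fixed smooth cutoff, with $\chi=1$ for $t\le T-1$ and $\chi=0$ for $t\ge T$. For $k>0$, the second equation in \eqref{modes} reads
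\begin{equation}\label{v}
v_e=\dot y_e/k+(\nu k-a)y_e+g_e .
\end{equation}
Multiply the first equation by $\chi$, take Laplace transforms, and eliminate $\chi v_e$ and $\chi'v_e$ by \eqref{v}. We obtain $P(p,k)\widehat{\chi y_e}=\widehat{\chi u_e}+\mathcal R_e$, where
\begin{align*}
\mathcal R_e={}&v_e(0)+(1+l+p/k)\,y_e(0)-(p+k)\widehat{\chi g_e}+\widehat{\chi'g_e}\\
&+(2p/k+1+l+\nu k-a)\widehat{\chi'y_e}-\widehat{\chi''y_e}/k .
\end{align*}
On the line $\Re p=s/2$, split $\widehat{\chi y}=f+E$. Here $f$ has mean zero and coefficients $\widehat{\chi u_e}/P$. The function $E$ has coefficients $\mathcal R_e/P$ and also carries the mean.

By \eqref{Pbound}, in $\mathcal R_e/P$ the initial values are multiplied by factors $O(1/|p|)$, and the other four transforms by bounded factors. Moreover $|g|\le C\delta|y|$, the derivatives of $\chi$ are supported in $[T-1,T]$, and the mean of $y$ is constant. So Plancherel's theorem gives
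\begin{equation}\label{E}
\int_{\Re p=s/2}\|E\|^2\,|dp|\le C\bigl(d_o^2+\delta^2\|\chi y\|_s^2+e^{-sT}\bigr).
\end{equation}

For $F\in L^2(0,\pi)$ and $F_j=\int_0^\pi F\cos jx\,dx$, we have
\[
\int_0^\pi|F|^2\cos hx\,dx=\frac1\pi\sum_{j\in\Z}F_j\overline{F_{j+h}} .
\]
For each $\phi$ and each parity class, the coefficients of $f$ are a multiple of the sequence $(G_j)$. Multiplication by $W$ couples neither different $\phi$ nor different parities. Hence \eqref{coer} yields
\begin{equation}\label{Wf}
\int_\Omega W|f|^2\ge c\|f\|^2,
\end{equation}
and then $\int_\Omega W|\widehat{\chi y}|^2\ge c'\|\widehat{\chi y}\|^2-C\|E\|^2$. We integrate along the line, use \eqref{E} and add the cubic term:
\[
\int_0^Te^{-st}\chi^2\langle g,W\rangle\,dt\ge(3mc'-C\delta)\|\chi y\|_s^2-C\bigl(d_o^2+e^{-sT}\bigr).
\]
As $m>0$, the first term on the right is nonnegative for small $\delta=\delta_*$. On the other hand, \eqref{q} gives
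\[
q(0)+\int_0^Te^{-st}\chi^2\langle g,W\rangle\,dt=-\int_{T-1}^Te^{-st}(\chi^2)'q\,dt .
\]
By \eqref{v}, $q$ is a linear combination of $y_j,\dot y_j,g_j$ for $j=r,n$. After an integration by parts, the last integral is therefore $O(e^{-sT})$, and \eqref{key} follows.
\end{proof}

\subsection{Number of obstructed states and radius of stabilization}

To see that the obstruction is sharp we need a linear solvability result. In the next lemma $\Omega=(0,\pi)$, and the flux acts at one end only. By reflection we take this end to be $x=0$, so that all the $u_j$ equal one function $f(t)$. Let
\[
\mathcal H=\{(y,v)\in H^1(\Omega)\times L^2(\Omega):\langle y,1\rangle=0\}.
\]
For $\gamma>0$, let $\mathcal X$ be the space of the $Y=(y,v)$ with $e^{\gamma t}Y\in(L^2\cap L^\infty)(0,\infty;\mathcal H)$. Let $\mathcal G$ be the space of the $g$ with $e^{\gamma t}g\in L^2(0,\infty;H^1(\Omega))$.

\begin{lemma}\label{lin}
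Let $a\le1$ and let $\gamma$ be small. Regard $g\in\mathcal G$ as given in \eqref{modes}, with datum $Y_o\in\mathcal H$. If $f\in C_c^\infty(0,1)$ satisfies
\begin{equation}\label{mom}
\widehat f(\sigma_j)=-q_j(0)+(j^2+\sigma_j)\widehat{g_j}(\sigma_j),\qquad j\in J,
\end{equation}
then $\|Y\|_{\mathcal X}\le C(\|Y_o\|_{\mathcal H}+\|g\|_{\mathcal G}+\|f\|_{L^2(0,1)})$.
\end{lemma}

\begin{proof}
Write $k=j^2$. For $j\in J$, \eqref{qj} and \eqref{mom} give
\[
q_j(t)=-\int_t^\infty e^{\sigma_j(t-t')}\bigl(f-(k+\sigma_j)g_j\bigr)(t')\,dt',
\]
which obeys the required weighted bounds. If also $j\ne0$, then
\[
\dot y_j=-\bigl(k(\nu k+1+l-a)+\sigma_j\bigr)y_j+k(q_j-g_j).
\]
This equation is stable, so the same bounds hold for $y_j$ and $v_j$.

For $j\notin J$ we have $\nu k-a\ge ck$. Put $e_j=(\nu k-a)y_j^2+v_j^2/l$ and $\tilde\mu_j=(\nu k-a)y_j-v_j$. Then
\[
\tfrac12\dot e_j=-k\tilde\mu_j^2-k\tilde\mu_jg_j-(kv_j^2-fv_j)/l\le-cke_j+C\bigl(kg_j^2+f^2/k\bigr).
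\]
We multiply by $e^{2\gamma t}$, integrate and sum over $j$, using $\sum j^{-2}<\infty$.
\end{proof}

Since $H^1(0,\pi)$ is an algebra, the map $Y\mapsto\eta y+3my^2+y^3$ sends $\mathcal X$ to $\mathcal G$ for every $\eta\in\mathbb R$. On the ball of radius $h\le1$ its Lipschitz constant is at most $C(|\eta|+h)$. We can now state and prove our results.

\begin{theorem}\label{main}
There are absolute constants $\epsilon_0>0$ and $n_0$ such that the following holds for all $l_0,\gamma_0>0$, with $a_0=\min\{1,\epsilon_0(1+l)/4\}$.

\smallskip\noindent{\rm(i)} Let $n\ge n_0$ be even, with $\nu(n+1)^2\le a_0$. If $\Omega$ is a cylinder, assume $\tau_1\ge n^2/\epsilon_0$. Then there is $m>0$ with
\[
\nu n^2<1-3m^2<\nu(n+1)^2
\]
such that $m$ and $-m$ are obstructed.

\smallskip\noindent{\rm(ii)} Let $\Omega=(0,\pi)$. There are $c,\nu_0>0$, depending only on $l$, such that at least $c/\nu$ values of $m$ are obstructed whenever $\nu<\nu_0$ is not in the discrete set $\mathcal E$ of Lemma \ref{res}.

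\smallskip\noindent{\rm(iii)} Let $\Omega=(0,\pi)$. For every $\nu>0$, all but at most $2/\nu$ values of $m$ are stabilizable.
\end{theorem}

\begin{proof}
Take $m$ as in Proposition \ref{drift}. The datum in \eqref{obs} has $q(0)=\frac\pi2(1+l+\alpha)m\varepsilon$. For small $\varepsilon$, \eqref{key} then forces $e^{-sT}\ge c\varepsilon$, so $m$ is obstructed. So is $-m$, because \eqref{sys} is odd. Now (i) and (ii) follow from Lemma \ref{count}, since different pairs give different values of $m$ when $\nu\notin\mathcal E$.

There are at most $1/\nu$ pairs $0\le r<n$ with $\nu n^2\le1$. By Lemma \ref{res}, the $\sigma_j$ are therefore distinct for all but at most $2/\nu$ values of $m$. When they are distinct, we solve \eqref{mom} with $f$ in a fixed finite-dimensional subspace of $C_c^\infty(0,1)$. Lemma \ref{lin} then gives a bounded linear map $\mathcal S:(Y_o,g)\mapsto Y$. For small $Y_o$, the contraction principle yields a solution of $Y=\mathcal S(Y_o,3my^2+y^3)$ with $\|Y\|_{\mathcal X}\le C\|Y_o\|_{\mathcal H}$. This proves (iii).
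\end{proof}

\begin{remark}\rm
By (i), any fixed cylinder with $\tau_1\ge n_0^2/\epsilon_0$ has obstructed states for all $l_0,\gamma_0$ and all $\nu\le\epsilon_0/(4(n_0+1)^2)$. On the interval, the obstructed values become dense in $\{m:0<1-3m^2<a_0\}$ as $\nu\to0$. If $l\ge4/\epsilon_0$, they become dense in the whole spinodal interval $|m|<1/\sqrt3$.
\end{remark}

\begin{theorem}\label{radius}
Let $\Omega=(0,\pi)$ and $\nu\notin\mathcal E$. Let $1-3m_*^2=a_{r,n}$ for an admissible pair. For every sufficiently small $\delta>0$ there are $c,C>0$ such that
\[
c\,(m-m_*)^2\le\rho_\delta(m)\le C\,(m-m_*)^2
\]
for all $m$ near $m_*$. Moreover, the datum $(m_*-\varepsilon m_*\cos rx,\,0)$ is $\delta$-stabilizable for all small $\varepsilon>0$.
\end{theorem}

\begin{proof}
We may assume $m_*>0$. Let $\delta$ and $|m-m_*|$ be at most $\delta_*/2$. If the datum $(m+\varepsilon\cos rx,0)$ is $\delta$-stabilizable, then Proposition \ref{drift} at $m_*$, with $T\to\infty$, gives
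\[
\varepsilon\le C\bigl(\varepsilon^2+(m-m_*)^2\bigr).
\]
This fails for all small $\varepsilon>2C(m-m_*)^2$, which proves the upper bound.

For the lower bound, keep $y=\varphi-m$ but write \eqref{modes} with $a=a_{r,n}$ and
\[
g=g(y)=\eta y+3my^2+y^3,\qquad\eta=3(m^2-m_*^2).
\]
As $\nu\notin\mathcal E$, the only coincidence among the $\sigma_j$ is $\sigma_r=\sigma_n$. Viewing $q$ as a functional on $\mathcal H$, we see that \eqref{mom} is solvable exactly when
\[
\Lambda:=q(Y_o)+\int_0^\infty e^{-st}\langle g,W\rangle\,dt=0 .
\]
Fix $Y_1\in\mathcal H$ with $q(Y_1)=1$. By Lemma \ref{lin}, there is a bounded linear map $\mathcal S$ that takes any $(Y_o,g)\in\mathcal H\times\mathcal G$ to a controlled solution in $\mathcal X$ with source $g$ and datum $Y_o-\Lambda Y_1$.

Take $0\le\psi\in C_c^\infty(0,1)$, $\psi\not\equiv0$, and put $f^*=\prod_{j\in J\setminus\{n\}}(\partial_t-\sigma_j)\psi$. By Lemma \ref{lin}, the solution $Y^*=(y^*,v^*)$ with flux $f^*$, zero datum and $g=0$ lies in $\mathcal X$. For $j\geq1$ it satisfies $\widehat{y^*_j}=\widehat{f^*}/P(p,j^2)$. So \eqref{Wf} and Plancherel's theorem give
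\[
I_2:=\int_0^\infty e^{-st}\langle(y^*)^2,W\rangle\,dt>0 .
\]
Furthermore,
\[
I_1:=\int_0^\infty e^{-st}\langle y^*,W\rangle\,dt
=(\widehat{f^*})'(s)\Bigl(\frac{n^2+s}{\partial_pP(s,n^2)}-\frac{r^2+s}{\partial_pP(s,r^2)}\Bigr)\ne0 .
\]
Indeed, $\widehat{f^*}$ has a simple zero at $s$, both denominators equal $(A/\alpha)(1+O(\epsilon_0))$ by \eqref{Z}, and $r\le\epsilon_0n$.

Let $h$ be small, $|\eta|,|\lambda|\le h$ and $\|Y_o\|_{\mathcal H}\le h^2$. By contraction, the equation
\[
Y=\lambda Y^*+\mathcal S(Y_o,g(y))
\]
has a solution $Y=\lambda Y^*+O(h^2)$ in $\mathcal X$, depending continuously on $\lambda$. For this solution,
\begin{equation}\label{Lam}
\Lambda=\Lambda(\lambda)=q(Y_o)+\eta\lambda I_1+3m\lambda^2I_2+O(h^3).
\end{equation}
At a zero of $\Lambda$, $Y$ solves the nonlinear problem with datum $Y_o$, and $|y|\le Ch\le\delta$.

Let $\eta\ne0$, $\lambda_0=\eta I_1/(6mI_2)$ and $h=|\eta|+|\lambda_0|$. The two middle terms in \eqref{Lam} add up to $-3m\lambda_0^2I_2$ at $\lambda=-\lambda_0$, and to $9m\lambda_0^2I_2$ at $\lambda=\lambda_0$. So $\Lambda$ changes sign if $\|Y_o\|_{\mathcal H}\le c\eta^2$, with $c$ and $\eta$ small. This proves the lower bound.

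Finally, let $\eta=0$, $Y_o=(-\varepsilon m_*\cos rx,0)$ and $h=M\sqrt\varepsilon$, with $M$ fixed and large. Then \eqref{Lam} gives $\Lambda(0)<0<\Lambda(h)$ for small $\varepsilon$, and the last assertion follows.
\end{proof}

\section{Conclusions}

The simplicity hypothesis of \cite{CGM} cannot be removed by a better controller, even on an interval controlled on its whole boundary. For small $\nu\notin\mathcal E$, at a positive proportion of the homogeneous states where it fails, the nonlinear term pushes the uncontrolled mode in one direction, whatever the heat flux. Near these states the hypothesis holds, but no design, of Riccati type or otherwise, gives a radius of stabilization larger than a constant times $(m-m_*)^2$. With open-loop fluxes this order is attained.

Our results concern solutions whose concentration stays near the stationary state. They do not exclude a return to it after a large excursion. For $d\ge2$ our examples are slender cylinders controlled at the bases, and we do not know whether smooth domains can have obstructed states in these dimensions. We also leave open whether the set $\mathcal E$ is needed in Theorem \ref{main}(ii).

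\begin{thebibliography}{99}
\bibitem{AFR} B. Azmi, M. Fritz, S. S. Rodrigues, Stabilization to trajectories of nonisothermal Cahn--Hilliard equations, arXiv:2411.04018.
\bibitem{BT} M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014); arXiv:1401.7636.
\bibitem{BCGM} V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, Feedback stabilization of the Cahn--Hilliard type system for phase separation, \emph{J. Differential Equations} 262 (2017); arXiv:1606.09230.
\bibitem{BM} K. Beauchard, F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, \emph{J. Math. Pures Appl.} 136 (2020); arXiv:1712.09790.
\bibitem{Cerpa} E. Cerpa, Null controllability and stabilization of the linear Kuramoto--Sivashinsky equation, \emph{Commun. Pure Appl. Anal.} 9 (2010).
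\bibitem{CGM} P. Colli, G. Gilardi, I. Munteanu, Stabilization of a linearized Cahn--Hilliard system for phase separation by proportional boundary feedbacks, arXiv:1811.12662.
\bibitem{CC} J.-M. Coron, E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004).
\bibitem{CKN} J.-M. Coron, A. Koenig, H.-M. Nguyen, On the small-time local controllability of a KdV system for critical lengths, \emph{J. Eur. Math. Soc.} 26 (2024).
\bibitem{Kaw} M. Kawski, Stabilization of nonlinear systems in the plane, \emph{Systems Control Lett.} 12 (1989).
\bibitem{KM} M. Krstic, I. Munteanu, Fredholm backstepping for the linearized Cahn--Hilliard--Navier--Stokes channel, arXiv:2612.07808.
\bibitem{Mar} F. Marbach, An obstruction to small time local null controllability for a viscous Burgers' equation, arXiv:1511.04995.
\bibitem{NT} H.-M. Nguyen, M.-N. Tran, On the local null controllability of a viscous Burgers' system in finite time, arXiv:2507.07442.
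\bibitem{Pri} B. Priyasad, Finite-dimensional localized boundary feedback stabilization of linear parabolic equations with dynamic boundary conditions, arXiv:2612.35908.
\bibitem{KdV} \emph{Obstructions to local null controllability of the KdV equation at all critical lengths}, preprint, arXiv:2612.11055.
\end{thebibliography}

\end{document}
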